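# Barrier Crossing in Derandomized Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QMC-SA algorithm of Gerber and Bornn takes its accept/reject decisions from a deterministic $(0,1)$-sequence. It is known to converge for kernels that reach the whole state space in one move. We ask how it crosses a barrier when the kernel is local. With random candidates, we show that the Arrhenius law fails for every $(0,1)$-sequence: the logarithm of the time needed to leave a mode at temperature $T$ is of order $\log(1/T)/(T\log\log(1/T))$ rather than $1/T$. Hence no logarithmic cooling schedule guarantees that the global maximum is found. For the van der Corput sequence and for each coordinate of the Sobol' sequence we compute the leading constant and obtain a Hajek-type threshold, the critical schedule being an explicit multiple of $\log\log n/(\log n\,\log\log\log n)$. We also identify the mode on which the algorithm settles. It need not be the global maximizer, and it can depend on which Sobol' coordinate is used.

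## 1 Introduction

Simulated annealing (SA) maximizes a function $\varphi$ by a random search that sometimes accepts a downward move. When the moves are short, this is how the search leaves a local maximum. On a finite space, a barrier of depth $H$ is crossed at temperature $T$ in about $e^{H/T}$ iterations. This Arrhenius law underlies the theorem of Hajek (1988), by which the schedule $T_n=a/\log n$ leads to the global maximum exactly when $a$ is at least a critical depth.

Gerber and Bornn (2017) introduced a quasi-Monte Carlo version of SA, called QMC-SA. Its candidates are generated from a $(t,d)_R$-sequence, where $R$ is the number of deterministic digits. For every $R$, including $R=0$, its Metropolis step uses a deterministic $(0,1)$-sequence $(v^n)$. They prove almost sure convergence when $\sum_nT_n\log n<\infty$, and Gerber and Bornn (2018) extend this to time-varying kernels. Both papers assume that the kernel has a positive density on the whole space. For a fixed kernel of this kind, the algorithm that rejects every downward move converges too. These results therefore do not say whether the derandomized Metropolis step is able to cross a barrier.

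We answer this question for kernels of bounded range. For $R=0$ we find three departures from the classical theory.

First, the inverse temperature $1/T$ in the Arrhenius law is replaced by
$$
\gamma(T)=\frac1T\cdot\frac{\log(1/T)}{\log\log(1/T)} .
$$
This holds in every dimension and for every $(0,1)$-sequence (Theorem 1). In particular, logarithmic cooling can fail however large its constant is.

Second, for the standard sequences there is a sharp cooling threshold (Theorem 2). With
$$
T_n=a\,\frac{\log\log n}{\log n\,\log\log\log n}\quad\text{for large }n,\tag{1}
$$
a unique global maximizer is found almost surely if $a$ exceeds an explicit constant, and can be missed if $a$ is below it.

Third, the landscape itself is modified. In each crossing, the steepest step is free under the van der Corput sequence, and the two steepest steps are free under the other Sobol' coordinates. Modes with steep sides are thus penalized, and the algorithm may spend almost all of its time at a suboptimal mode. No cooling schedule corrects this (Theorem 3 and Section 6).

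Section 2 reviews earlier work and the sequences we use. Section 3 describes the algorithm and the assumptions, and Section 4 contains the main results. Section 5 shows that derandomizing the candidates can make barriers impassable, whereas randomizing the trailing digits of $v^n$ restores logarithmic cooling. Section 6 works out an example and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X=[0,1]^d$, with the supremum norm $\|\cdot\|$ and Lebesgue measure $\lambda_d$, and let $B_\delta(x)=\{y\in\mathcal X:\|y-x\|\le\delta\}$. The objective $\varphi:\mathcal X\to\mathbb R$ is Lipschitz with constant $L$. We put $\varphi^*=\max\varphi$ and $\Omega=\varphi^*-\min\varphi$. The *loss* of a step from $x$ to $y$ is $(\varphi(x)-\varphi(y))^+$.

We write $n{:}n'$ for $\{n,\dots,n'\}$. A *window* of length $\ell$ is a set of $\ell$ consecutive indices. Temperatures $(T_n)$ are deterministic, positive and non-increasing, and they form a *cooling schedule* if $T_n\to0$. For $T<e^{-e}$ we set
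$$
\beta=1/T,\qquad \rho=\log\beta/\log\log\beta,\qquad \gamma=\gamma(T)=\beta\rho .
$$
The function $\gamma$ is decreasing, and $\gamma(aT)/\gamma(T)\to1/a$ as $T\to0$.

### 2.2 Simulated annealing and deterministic inputs

For SA with random inputs on continuous spaces, see Haario and Saksman (1991) and Bélisle (1992). Hajek's theorem has been extended to non-reversible finite chains with transition probabilities of order $e^{-V(i,j)/T}$; see Tsitsiklis (1989), Connors and Kumar (1989) and Trouvé (1996). In that theory the objective is replaced by a virtual energy, given by the tree formula of Freidlin and Wentzell (1984). We borrow this framework to state our results. What is new here is the scale $\gamma(T)$ and the cost $V$ that derandomization produces.

For Metropolis chains at a fixed temperature, Owen and Tribble (2005) and Chen, Dick and Owen (2011) prove consistency with completely uniformly distributed inputs. A $(0,1)$-sequence does not have this property, so some bias is to be expected, but these works do not address low temperatures. Neal (2020) uses dependent acceptance variables in a way that preserves the target distribution. We know of no earlier estimate of escape times under a low-discrepancy acceptance rule.

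### 2.3 Small values of a $(0,1)$-sequence

An *aligned block* of length $b^k$ is a window $ab^k{:}((a+1)b^k-1)$. A sequence in $[0,1)^d$ is a $(t,d)$-sequence in base $b$ if, for each $k\ge t$, each such block puts exactly $b^t$ points in every $b$-ary box of volume $b^{t-k}$ (Niederreiter, 1992). A $(t,d)_R$-sequence keeps the first $R$ digits of each coordinate and replaces the others by independent uniform digits.

**Lemma 1.** *Let $(v^n)$ be a $(0,1)$-sequence in base $b$, let $I$ be a window of length $\ell$, and let $\delta\in(0,1]$. Then*
$$
\#\{n\in I:v^n<\delta\}\le b\delta\ell+2,\tag{2}
$$
*and the left-hand side is positive if $\ell\ge2b/\delta$.*

*Proof.* Each aligned block of length $b^k$ has exactly one term below $b^{-k}$. If $b^{-k-1}<\delta\le b^{-k}$, then $I$ meets at most $\ell b^{-k}+2$ such blocks, which gives (2). If $b^{-k}\le\delta<b^{1-k}$ and $\ell\ge 2b/\delta$, then $I$ contains a whole block. ∎

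So at most two very small values can occur close together. The leading constants in our results depend on whether such pairs exist.

**Definition 1.** A $(0,1)$-sequence is of *type 1* if (2) always holds with $1$ in place of $2$. It is of *type 2* if there is a $q<\infty$ such that, for all $\delta\in(0,1/2]$ and all odd positive $g\le1/\delta$, every window of length at least $\delta^{-q}$ contains indices $n$ and $n+g$ with $v^n<\delta$ and $v^{n+g}<\delta$.

Taking $g=1$ shows that the two types exclude each other.

**Lemma 2.** *The van der Corput sequence in any base, and hence the first coordinate of the Sobol' sequence, is of type 1. Every other coordinate of the Sobol' sequence, in its natural order, is of type 2.*

*Proof.* See Appendix A. ∎

Let $\kappa^+=1$ for sequences of type 1 and $\kappa^+=2$ otherwise. Let $\kappa^-=2$ for sequences of type 2 and $\kappa^-=1$ otherwise. Thus $\kappa^-=\kappa^+=\kappa$ for a sequence of type $\kappa$.

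## 3 Quasi-Monte Carlo simulated annealing with a local kernel

### 3.1 The algorithm and the assumptions

The following is QMC-SA with $R=0$.

**Algorithm 1.** Take $x^0\in\mathcal X$, a Markov kernel $K$ and a $(0,1)$-sequence $(v^n)_{n\ge0}$. For $n\ge1$:

1. Draw $y^n\sim K(x^{n-1},\cdot)$.
2. Set $x^n=y^n$ if $v^n\le\exp\{(\varphi(y^n)-\varphi(x^{n-1}))/T_n\}$, and $x^n=x^{n-1}$ otherwise.

A candidate is accepted exactly when its loss is at most $T_n\log(1/v^n)$. The sequence $(x^n)$ is a time-inhomogeneous Markov chain, and $\mathbb P_{n,x}$ denotes its law given $x^n=x$.

Fix a range $r>0$, and call $z$ a *mode* if it maximizes $\varphi$ over $B_r(z)$. A *path* is a finite sequence of points of $\mathcal X$ whose steps have length at most $r$. Its *$\kappa$-cost* is the sum of its losses after the $\kappa$ largest have been deleted. We assume the following throughout Section 4.

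- $(A_1)$ The density $K(y|x)$ vanishes for $\|y-x\|>r$ and lies between two positive constants for $\|y-x\|\le r$.
- $(A_2)$ There is a compact null set $\mathcal C\subset\mathbb R$ such that the image of $\lambda_d$ under $\varphi$ has a bounded density outside each open neighbourhood of $\mathcal C$.
- $(A_3)$ There are finitely many modes $z_1,\dots,z_m$, with $m\ge2$. Writing $H_\kappa(i,j)$ for the infimum of the $\kappa$-costs of the paths from $z_i$ to $z_j$, we have $H_2(i,j)>0$ for $i\ne j$.

Assumption $(A_2)$ holds for piecewise affine functions. By Sard's theorem it also holds for every function that is $C^d$ near $\mathcal X$, with $\mathcal C$ its set of critical values. The positivity in $(A_3)$ says that no barrier can be crossed with only two downward steps. It holds if $H_0(i,j)>2Lr$ for all $i\neq j$.

### 3.2 The modified landscape

Let $V_\kappa(i,j)$ be the minimum of $\sum_lH_\kappa(i_{l-1},i_l)$ over chains of indices from $i$ to $j$, with $V_\kappa(i,i)=0$. For a sequence of type $\kappa$ we write $V=V_\kappa$.

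An *$i$-tree* is a spanning tree of $1{:}m$ with all edges directed towards $i$. Let $W(i)$ be the least total $V$-cost of an $i$-tree, shifted by a constant so that $\min W=0$. For a non-empty proper subset $S$ of $1{:}m$, put
$$
\Gamma(S)=\min_{i\in S,\,j\notin S}\{W(i)+V(i,j)\},\qquad D(S)=\Gamma(S)-\min_SW,\qquad D_j=\max_{S\not\ni j}D(S).
$$

Setting $\kappa=0$ would give the classical landscape. Indeed, $V_0=H_0$ and $H_0(i,j)-H_0(j,i)=\varphi(z_i)-\varphi(z_j)$, so reversing a branch of a tree gives $W(i)=\varphi^*-\varphi(z_i)$. Passing to $\kappa\le2$ lowers the cost of each tree by at most $2(m-1)^2Lr$. Hence the global maximizer still minimizes $W$ if its value exceeds that of every other mode by more than this amount.

## 4 Convergence results

We begin with a deterministic bound. By (2), over a window $I$ of length $\ell$ on which $T_n\le T$, the chain incurs a total loss of at most
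$$
\sum_{n\in I}\min\{Lr,\,T\log(1/v^n)\}\le\int_0^{Lr}(b\ell e^{-w/T}+2)\,dw\le bT\ell+2Lr.\tag{3}
$$
Apart from two steps, a descent is therefore slow, and the chain must avoid moving back up while it lasts.

The following heuristic explains the scale $\gamma$. Suppose that the chain descends only at the indices with $v^n<e^{-\lambda}$. To lose height $H$ it needs $H/(T\lambda)$ moves. Each move must land in a layer of thickness about $T\lambda$, which costs about $\log(1/T)$ in log-probability, and the wait before it costs a multiple of $e^\lambda$. The best choice is $\lambda\sim\log\log(1/T)$, for a total cost of $H\gamma(T)$. The next subsection proves matching bounds.

### 4.1 Preliminary results

Fix a small $\epsilon\in(0,r/2)$, and let $U_i=B_\epsilon(z_i)$ and $U=\bigcup_iU_i$. These balls are disjoint by $(A_3)$. The function $x\mapsto\max_{B_r(x)}\varphi-\varphi(x)$ is continuous and vanishes only at the modes. So by $(A_1)$ there is a $c_0>0$, depending on $\epsilon$, such that
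$$
K\big(x,\{\varphi\ge\varphi(x)+c_0\}\big)\ge c_0\qquad\text{for all }x\notin U.\tag{4}
$$

Let $\sigma(n)$ be the first time $n'\ge n$ with $x^{n'}\in U$. Define the *label* $Z_n$ by $x^{\sigma(n)}\in U_{Z_n}$. Lemma 3(a) shows that these are almost surely well defined at the temperatures we consider. Finally, put $\ell_0=\lceil\beta^2\rceil$ and $N=\lceil e^{\epsilon\gamma}\rceil$.

In Lemmas 3–6 we assume that $T_n\le T$ for all $n>n_0$. Constants $C$ depend only on $\varphi$, $d$ and $r$, and may change from line to line. Each statement holds for all small enough $\epsilon$ and all $T$ below a threshold. This threshold may depend on $\epsilon$, but not on $n_0$, on the starting point or on $(T_n)$.

**Lemma 3.** *Let $\tau=\sigma(n_0+1)$.*

*(a) There is a $c=c(\epsilon)>0$ such that $\mathbb P_{n_0,x}(\tau>n_0+\ell)\le e^{19\log^2\beta-c\ell}$ for all $x\in\mathcal X$ and $\ell\le\ell_0$.*

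*(b) For $x\in U_i$ and $j\ne i$,*
$$
\mathbb P_{n_0,x}\big(x^n\in B_r(z_j)\text{ for some }n\in n_0{:}\tau\big)\le e^{-\gamma(H_{\kappa^+}(i,j)-C\epsilon)} .
$$

*Proof.* See Appendix B. ∎

**Lemma 4.** *Let $i\ne j$. Every window of length at least $\sqrt N$ on which $T_n\ge(1-\epsilon)T$ contains indices $n'<n''$ such that, for all $x\in U_i$,*
$$
\mathbb P_{n',x}(x^{n''}\in U_j)\ge e^{-\gamma(H_{\kappa^-}(i,j)+C\epsilon)} .
$$

*Proof.* See Appendix C. ∎

These two estimates control the labels over $N$ iterations.

**Lemma 5.** *Let $x\in U_i$ and $j\ne i$.*

*(a) $\mathbb P_{n_0,x}\big(Z_n=j\text{ for some }n\in n_0{:}(n_0+N)\big)\le e^{-\gamma(V_{\kappa^+}(i,j)-C\epsilon)}$.*

*(b) If $N/2\le n_1-n_0\le N$ and $T_{n_1}\ge(1-\epsilon)T$, then*
$$
\mathbb P_{n_0,x}\big(U_j\text{ is visited by time }n_1,\text{ and }Z_{n_1}=j\big)\ge e^{-\gamma(V_{\kappa^-}(i,j)+C\epsilon)} .
$$

*Proof.* See Appendix D. ∎

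The last lemma covers periods of any length during which the temperature is nearly constant. It is analogous to known estimates for finite chains. We prove it directly, because the labels are not Markov and Lemma 5 has errors in the exponent.

**Lemma 6.** *Let $(v^n)$ be of type 1 or 2. Let $x\in U_i$, $n_1>n_0$ and $T_{n_1}\ge(1-\epsilon)T$.*

*(a) $\mathbb P_{n_0,x}(Z_n=j)\le e^{-\gamma(W(j)-W(i)-C\epsilon)}$ for all $j$ and all $n\in n_0{:}n_1$.*

*(b) For every proper subset $S$ containing $i$,*
$$
\mathbb P_{n_0,x}(Z_n\notin S\text{ for some }n\in n_0{:}n_1)\le(n_1-n_0)\,e^{-\gamma(\Gamma(S)-W(i)-C\epsilon)} .
$$

*(c) If $n_1-n_0\ge e^{\gamma(D_j+C\epsilon)}$, then $\mathbb P_{n_0,x}(x^n\notin U_j\text{ for all }n\ge n_0)\le e^{-\gamma/2}$.*

*Proof.* See Appendix E. ∎

### 4.2 Escape times and the failure of logarithmic cooling

Let $\Delta_\kappa(i)=\min_{j\ne i}H_\kappa(i,j)$. Let $\tau_i$ be the first time at which the chain is within distance $r$ of a mode other than $z_i$.

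**Theorem 1.** *Run Algorithm 1 from $x^0=z_i$ at a constant temperature $T$, with any $(0,1)$-sequence. For every $\eta>0$,*
$$
\lim_{T\to0}\mathbb P\Big(\Delta_{\kappa^+}(i)-\eta\le\frac{\log\tau_i}{\gamma(T)}\le\Delta_{\kappa^-}(i)+\eta\Big)=1 .
$$
*In particular, $\log\tau_i/\gamma(T)\to\Delta_\kappa(i)$ in probability if the sequence is of type $\kappa$.*

*Proof.* The last visit to $U$ before $\tau_i$ is in $U_i$. Summing Lemma 3(b) over the time of that visit gives
$$
\mathbb P(\tau_i\le n)\le nm\,e^{-\gamma(\Delta_{\kappa^+}(i)-C\epsilon)} .
$$

For the other bound, divide time into periods of length $N$. Whatever the past, Lemma 3(a) shows that with probability at least $1/2$ the chain visits $U$ in the first $\ell_0$ iterations of a period. If that visit is not in $U_i$, then $\tau_i$ has occurred. If it is, we apply Lemma 5(b) and $V_{\kappa^-}\le H_{\kappa^-}$. Hence
$$
\mathbb P(\tau_i>kN)\le\big(1-\tfrac12e^{-\gamma(\Delta_{\kappa^-}(i)+C\epsilon)}\big)^k .
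$$
Since $\epsilon$ is arbitrarily small, the theorem follows. ∎

The limit depends on the kernel only through its range, and it does not depend on the base $b$.

We measure the slowness of a cooling schedule by
$$
\alpha=\limsup_{n\to\infty}\frac{\log n}{\gamma(T_n)}\in[0,\infty].
$$
The schedule (1) has $\alpha=a$. Every schedule with $T_n=O(1/\log n)$ has $\alpha=0$.

**Corollary 1.** *Let $(v^n)$ be any $(0,1)$-sequence, and let $x^0=z_i$ with $\varphi(z_i)<\varphi^*$. If $\alpha<\Delta_2(i)$, and in particular if $T_n=O(1/\log n)$, then $\mathbb P(\sup_n\varphi(x^n)<\varphi^*)>0$.*

*Proof.* For any $n_0$, the first $n_0$ candidates all fall in $U_i$ with positive probability. Given this event, Lemma 3(b) bounds the probability of $\{\tau_i<\infty\}$ by
$$
m\sum_{n>n_0}e^{-\gamma(T_n)(\Delta_2(i)-C\epsilon)} .
$$
For small $\epsilon$ the series converges, so the bound is below $1$ when $n_0$ is large. Every global maximizer is a mode, so $\sup_n\varphi(x^n)<\varphi^*$ on $\{\tau_i=\infty\}$. ∎

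A scrambled $(0,1)$-sequence is almost surely a $(0,1)$-sequence (Owen, 1995). Scrambling therefore does not remove this obstruction.

### 4.3 The critical cooling schedule and the selected mode

**Theorem 2.** *Let $(v^n)$ be of type 1 or 2, let $(T_n)$ be a cooling schedule and let $j\in1{:}m$.*

*(i) If $\alpha>D_j$ then, for every $x^0$, the mode $z_j$ is almost surely a limit point of $(x^n)$.*

*(ii) If $\alpha<D_j$ then, for some $x^0$, we have $\mathbb P(\inf_n\|x^n-z_j\|>0)>0$.*

*In particular, suppose that $z_j$ is the unique global maximizer. Then $\max_{k\le n}\varphi(x^k)\to\varphi^*$ almost surely from every starting point if $\alpha>D_j$, and this fails if $\alpha<D_j$.*

*Proof.* (i) Take $\alpha'\in(D_j,\alpha)$. Let $I_k=\{n:(1-\epsilon)^{k+1}<T_n\le(1-\epsilon)^k\}$ and $\gamma_k=\gamma((1-\epsilon)^k)$. Infinitely many $k$ satisfy $|I_k|\ge e^{\alpha'\gamma_k}$. Otherwise each $n\in I_k$ would be $O(ke^{\alpha'\gamma_k})$ while $\gamma(T_n)\ge\gamma_k$, which gives $\alpha\le\alpha'$.

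For small $\epsilon$, Lemmas 3(a) and 6(c) show that the probability of visiting $U_j$ after the start of such an $I_k$ tends to $1$. So $B_\epsilon(z_j)$ is almost surely visited infinitely often, for arbitrarily small $\epsilon$.

(ii) We divide the run into *rounds*. A round starts at a time $n_0$ with $x^{n_0}\in U$, and its temperature is $T=T_{n_0+1}$. Let $n_1$ be the last index with $T_{n_1}\ge(1-\epsilon)T$. The round ends at the stopping time $\sigma(n_1)$, where the next one starts. The label is constant on $n_1{:}\sigma(n_1)$.

The temperatures of successive rounds decrease at least geometrically. So if, for a fixed $\eta>0$, each round fails in some sense with conditional probability at most $e^{-\eta\gamma(T)}$, then the probability of any failure tends to $0$ as the first round starts later.

Choose $S\not\ni j$ and $\alpha'$ with $\alpha<\alpha'<D(S)$. Let $S'=\{i\in S:W(i)<\Gamma(S)-\alpha'\}$, which is non-empty. Say that a round starting with label in $S'$ fails if the label leaves $S$ during the round, or lies in $S\setminus S'$ at its end. In a late round,
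$$
n_1\le e^{\alpha'\gamma((1-\epsilon)T)}\le e^{\gamma(\alpha'+C\epsilon)} .
$$
Moreover, $W$ is strictly larger on $S\setminus S'$ than on $S'$. For small $\epsilon$, Lemma 6(a,b) therefore bounds the probability of failure by $e^{-\eta\gamma}$ for some $\eta>0$.

Start at $z_i$ with $i\in S'$. With positive probability the chain stays in $U_i$ up to a late time $n_0$ and no subsequent round fails. On this event it never enters $U_j$. ∎

We now ask where the algorithm spends its time. Let $\nu_n=n^{-1}\sum_{k=1}^n\delta_{x^k}$. We use this average because, under slow cooling, there are arbitrarily late deterministic iterations at which every candidate is accepted.

**Theorem 3.** *Let $(v^n)$ be of type 1 or 2, and suppose that $W$ has a unique minimizer $i^*$. Let $\delta>0$.*

*(i) For every cooling schedule with $\alpha>D_{i^*}$ and every $x^0$, we have $\nu_n(B_\delta(z_{i^*}))\to1$ in probability.*

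*(ii) For every cooling schedule, $\liminf_n\mathbb E\,\nu_n(B_\delta(z_{i^*}))>0$ when $x^0=z_{i^*}$.*

*Hence, if $\varphi(z_{i^*})<\varphi^*$, no cooling schedule makes $\varphi(x^n)$ converge to $\varphi^*$ in probability from every starting point.*

*Proof.* Take $\epsilon\le\delta$ small. Start from $x\in U_{i^*}$ at a late time $n_0$, and fix $n\geq n_0$. Run the rounds of the previous proof with $n_1$ replaced by $\min(n_1,n)$, until one of them ends at or after time $n$. The final label is $Z_n$. By Lemma 6(a), a round starting with label $i^*$ ends with another label with probability at most $e^{-\eta\gamma}$, for some $\eta>0$. Hence
$$
\lim_{n_0\to\infty}\ \sup_{n\ge n_0,\ x\in U_{i^*}}\mathbb P_{n_0,x}(Z_n\ne i^*)=0 .
$$
In case (i), Theorem 2(i) provides arbitrarily late visits to $U_{i^*}$, so $\mathbb P(Z_n=i^*)\to1$. In case (ii), the chain stays in $U_{i^*}$ up to time $n_0$ with positive probability, so $\liminf_n\mathbb P(Z_n=i^*)>0$.

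By (3), the total loss up to time $n$ is bounded by a deterministic $o(n)$ term. The total gain exceeds the total loss by at most $\Omega$. By (4) it follows that $c_0^2\sum_{k<n}\mathbb P(x^k\notin U)=o(n)$. Both claims now follow from $\mathbb P(x^k\in U_{i^*})\ge\mathbb P(Z_k=i^*)-\mathbb P(x^k\notin U)$. ∎

By Theorem 2(ii), the constant $D_{i^*}$ in part (i) cannot be lowered.

## 5 Other degrees of derandomization

We first derandomize the candidates as well. QMC-SA generates $y^n$ by applying the inverse Rosenblatt transformation of $K(x^{n-1},\cdot)$ to the $n$-th point $u^n$ of a $(t,d)_R$-sequence. For the uniform kernel on $B_r(x)$, and away from the boundary, this reads $y^n=x^{n-1}+r(2u^n-\mathbf 1)$. Barriers then become impassable at a positive temperature.

**Proposition 1.** *Consider this algorithm with $b^R\ge3$, where $R=\infty$ is allowed. Let $\varphi$ be $C^1$ and let $l_1<l_2$. Assume that the band $\{l_1\le\varphi\le l_2\}$ lies in $(0,1)^d$ and contains no critical point. There are $r_0,c>0$ with the following property. If $r\le r_0$, if $T_n\le cr$ for $n>n_0$ and if $\varphi(x^{n_0})\ge l_2$, then $\varphi(x^n)\ge l_1$ for all $n\ge n_0$.*

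*Proof.* Let $\mu>0$ be a lower bound for $\|\nabla\varphi\|_1$ on the band. Put $R'=\min(R,2)$, $Q=b^{t+dR'}$ and $c=\mu/(6bQ)$.

Consider an aligned block of length $Q$ entered from a state $x$ in the band. For small $r$, the chain stays away from the boundary during the block, in a ball on which $\|\nabla\varphi-\nabla\varphi(x)\|_1\le\mu/6$. Some $u^n$ in the block lies in the corner cube of side $b^{-R'}\le1/3$ indicated by the signs of $\nabla\varphi(x)$. The corresponding candidate gains at least $r\mu/3-r\mu/6=r\mu/6$, and it is accepted.

Suppose that $n_2$ is the first time after $n_0$ with $\varphi(x^{n_2})<l_1$. Let $n_1$ be the last earlier time with $\varphi(x^{n_1})\ge l_2$. The window $(n_1+2){:}n_2$, of length $\ell$, contains at least $\ell/Q-2$ blocks of the above kind. By (3),
$$
\varphi(x^{n_2})\ge l_2-Lr+(\ell/Q-2)\frac{r\mu}6-bcr\ell-2Lr=l_2-3Lr-\frac{r\mu}3 .
$$
For small $r$ this is at least $l_1$, a contradiction. ∎

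In the other direction, randomizing the trailing digits of $v^n$ lets its small values cluster again. The usual Borel–Cantelli argument then applies, however many digits are kept.

**Proposition 2.** *Assume $(A_1)$. In Algorithm 1, let $(v^n)$ be a $(0,1)_R$-sequence with $R<\infty$, independent of the random numbers used for the candidates. Let $k=\lceil2/r\rceil$. If $T_n\ge k\Omega/\log n$ for all large $n$, then $(x^n)$ is almost surely dense in $\mathcal X$.*

*Proof.* Fix $z\in\mathcal X$ and $\zeta\in(0,r/4]$. Group the aligned blocks of length $b^R$ into consecutive runs of $k$ blocks. At the start of the $p$-th run, cut the segment from the current state to $z$ into $k$ equal steps. Let $A_l$ be the ball of radius $\zeta$ around the end of the $l$-th step.

In the $l$-th block, require all candidates to fall in $A_l$. Require also that the term $v^n$ which is uniform on $[0,b^{-R})$ be at most $e^{-\Omega/T_n}$. The run then ends in $B_\zeta(z)$. For large $p$, the conditional probability of these requirements is at least a constant multiple of $1/p$. By the conditional Borel–Cantelli lemma, $B_\zeta(z)$ is visited almost surely. We apply this to a countable base of balls. ∎

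## 6 A pedagogical example

Let $d=1$, $r\le1/20$ and
$$
\varphi(x)=\max\{10(1-4x),\ 3(4x-1)\}.
$$
The modes are $z_1=0$, with value $10$, and $z_2=1$, with value $9$. Their sides have slopes $40$ and $12$ and meet at $x=1/4$. With $l=120r/13$, we claim that for $\kappa\le2$,
$$
H_\kappa(1,2)=10-l-40\kappa r,\qquad H_\kappa(2,1)=9-l-12\kappa r .
$$

To attain the first value, take $\kappa$ free steps of length $r$, descend to level $l$, and jump across the valley at that level. For the lower bound, let $x\to y$ be the first step of a path with $y>1/4$. Each earlier deleted step saves at most $40r$. If the step $x\to y$ is deleted, then $\varphi(x)\le40r$ shows that the cost is at least $10-40\kappa r$. Otherwise the cost is at least $10-\min\{\varphi(x),\varphi(y)\}-40\kappa r$, and the minimum is at most $l$ because $\varphi(x)/40+\varphi(y)/12\le r$. The second value is obtained in the same way.

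Assumptions $(A_2)$ and $(A_3)$ hold, $D_1=H_\kappa(2,1)$, $D_2=H_\kappa(1,2)$, and
$$
W(1)-W(2)=28\kappa r-1 .
$$
Take any kernel satisfying $(A_1)$ and the schedule (1) with $a=10$. By Theorem 3, the algorithm settles on the following mode from every starting point.

| Acceptance sequence | $r=1/60$ | $r=1/40$ | $r=1/20$ |
|---|---|---|---|
| first Sobol' coordinate | global | global | suboptimal |
| any other Sobol' coordinate | global | suboptimal | suboptimal |

In all six cases the best value seen so far tends to $\varphi^*$, by Theorem 2. Under logarithmic cooling from $x^0=1$, even that fails with positive probability.

## 7 Conclusion

With a local kernel, a derandomized Metropolis step changes the time scale of barrier crossing, the critical cooling schedule and, in some cases, the mode that is selected. All three effects come from the even spacing of the small values of a $(0,1)$-sequence. They do not conflict with the theorems of Gerber and Bornn, whose kernels can jump over any barrier. Proposition 2 shows that randomizing the trailing digits of the acceptance sequence is enough for logarithmic cooling to find the maximum again.

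Our results are low-temperature asymptotics and leave three cases open. We do not decide the boundary case $\alpha=D_j$. For $(0,1)$-sequences of neither type we obtain the scale $\gamma(T)$ but only bounds on its constant. Finally, candidates with $b=2$ and $R=1$ are covered neither by Section 4 nor by Proposition 1.

## Appendix A. Proof of Lemma 2

For the van der Corput sequence, $v^n<b^{-k}$ exactly when $b^k$ divides $n$. A window of length $\ell$ contains at most $\ell b^{-k}+1$ such indices, so the sequence is of type 1.

Any other Sobol' coordinate is a $(0,1)$-sequence in base $2$ built as follows (Sobol', 1967). One takes a primitive polynomial $p=X^e+a_1X^{e-1}+\dots+a_{e-1}X+1$ over $\mathbb F_2$ and dyadic direction numbers $\omega_k\in[0,1)$ with
$$
\omega_k=a_1\omega_{k-1}\oplus\dots\oplus a_{e-1}\omega_{k-e+1}\oplus\omega_{k-e}\oplus2^{-e}\omega_{k-e}\qquad(k>e),
$$
where $\oplus$ is digitwise addition modulo 2. Then $v^n=\mathcal L(f_n)$, where $f_n\in\mathbb F_2[X]$ has the binary digits of $n$ as coefficients and $\mathcal L$ is the linear map $X^{k-1}\mapsto\omega_k$. The recurrence says that $\mathcal L(pf)=2^{-e}\mathcal L(f)$. Hence $v^n<2^{-k}$ whenever $p^k$ divides $f_n$.

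Let $k$ be the least integer with $2^{-k}\le\delta$, and write $g=2a+1$, so that $a<2^{k-1}$. Let $Q$ be the power of two in $(k,2k]$ and put $J=(2^e-1)Q$. Then $X^J-1=(X^{2^e-1}-1)^Q$ is a product of at least $k+1$ factors, each divisible by $p$ and by $X-1$. So $p^k$ divides $1+X+\dots+X^{J-1}$.

For an integer $u\ge0$, let $n=2^Ju+2^{J-1}-1-a$. The lowest $J$ digits of $n$ and $n+g$ are complementary and their other digits agree. Therefore $f_n\equiv f_{n+g}$ modulo $p^k$. As $u$ runs through an aligned block of length $2^{ek}$, the polynomial $f_u$ takes every residue modulo $p^k$. So does $f_n$, because $X$ is invertible modulo $p^k$.

Each aligned block of length $2^{J+ek}$ thus contains a pair with $v^n,v^{n+g}<\delta$. Since $J\le2^{e+1}k$ and $2^k\le\delta^{-2}$, the sequence is of type 2. ∎

## Appendix B. Proof of Lemma 3

Let $O\supset\mathcal C$ be open with measure at most $\epsilon$, and let $\tilde\varphi(x)=\int_0^{\varphi(x)}\mathbf 1_{O^c}(w)\,dw$. The $\tilde\varphi$-loss of a step is at most its loss, and at least its loss minus $\epsilon$.

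Call an index in $(n_0+1){:}(n_0+\ell_0)$ *exceptional* if $v^n<\beta^{-3}$. By Lemma 1 and Definition 1, there are at most $\kappa^+$ of them. Call the other indices *ordinary*, except for $n_0+1$. Let $\xi_n=0$ for exceptional $n$, and otherwise let $\xi_n$ be the $\tilde\varphi$-loss of the step $x^{n-1}\to x^n$. Put
$$
\tau'=\min(\tau,n_0+\ell_0),\qquad J=\sum_{n_0<n\le\tau'}\xi_n,\qquad \theta=(1-\epsilon)\gamma .
$$
We show that, for some $c=c(\epsilon)>0$ and every $x$,
$$
\mathbb E_{n_0,x}\exp\{\theta J+c(\tau'-n_0)\}\le e^{19\log^2\beta}.\tag{5}
$$

**One step.** Let $G_n=\exp\{\theta\xi_n+\varphi(x^{n-1})-\varphi(x^n)\}$. Let $n$ be ordinary, and condition on a state $x^{n-1}\notin U$. The loss at time $n$ is at most $h_n=T\log(1/v^n)\le3T\log\beta$. By (4), for a suitable $c>0$ and small $T$,
$$
\mathbb E\,e^{\varphi(x^{n-1})-\varphi(x^n)}\le e^{h_n}-c_0(1-e^{-c_0})\le e^{-3c}.
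$$
If $\xi_n>0$, then $\varphi(y^n)$ lies in $[\varphi(x^{n-1})-h_n,\varphi(x^{n-1})]$, and this interval meets $O^c$. For small $T$ the interval then avoids a fixed neighbourhood of $\mathcal C$. By $(A_1)$ and $(A_2)$, it follows that $\mathbb P(\xi_n>0)=O(T\log\beta)$.

Let $v_*=1/\log\beta$, so that $v_*^{-\rho}=\beta$. We always have
$$
G_n\le e^{(\theta+1)h_n}\le2(v^n)^{-(1-\epsilon)\rho}\le2\beta^{1-\epsilon}\max(1,v_*/v^n)^\rho .
$$
Consequently,
$$
\mathbb E\,G_n\le e^{-3c}+O(\beta^{-\epsilon}\log\beta)\max(1,v_*/v^n)^\rho\le e^{a_n},\qquad a_n=-2c+\rho\log^+(v_*/v^n).
$$
At the at most three indices that are not ordinary, $G_n\le e^{3\rho\log\beta+\Omega}\le e^{a_n}$ with $a_n=-2c+4\log^2\beta$.

**Summation.** By (2), the ordinary indices in a window of length $\ell$ satisfy
$$
\sum\log^+(v_*/v^n)\le\int_{\beta^{-3}}^{v_*}(b\delta\ell+2)\frac{d\delta}\delta\le b\ell v_*+6\log\beta .
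$$
Since $\rho v_*=1/\log\log\beta\to0$, we get $\sum_{n_0<n\le n_0+\ell}a_n\le-c\ell+18\log^2\beta$ for all $\ell\le\ell_0$. The product of the factors $G_ne^{-a_n}$, stopped at $\tau'$, is a supermartingale. The increments of $\varphi$ in this product telescope to at least $-\Omega$. This proves (5), and (a) follows by Markov's inequality.

**Proof of (b).** Suppose that $x^n\in B_r(z_j)$ for some $n\le\tau'$. Consider the path $z_i,x^{n_0},\dots,x^n,z_j$, and mark the steps taken at exceptional indices. The first step loses at most $L\epsilon$ and the last loses nothing. So the unmarked $\tilde\varphi$-losses sum to at most $J+L\epsilon$.

Whenever two non-consecutive points of the path are within distance $r$, replace the part between them by a single step. Mark this step if the part contained a marked step. The operation increases neither the number of marked steps nor the sum of the unmarked $\tilde\varphi$-losses.

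When no replacement is possible, the points of even rank are more than $r$ apart, so the path has at most $2\lceil1/r\rceil^d$ steps. Its unmarked losses for $\varphi$ therefore sum to at most $J+C\epsilon$. Hence $J\ge H_{\kappa^+}(i,j)-C\epsilon$. By (5) and (a), the probability in (b) is at most
$$
e^{19\log^2\beta}\big(e^{-\theta(H_{\kappa^+}(i,j)-C\epsilon)}+e^{-c\ell_0}\big).
$$
This gives (b), because $\log^2\beta=o(\gamma)$ and $\gamma=o(\ell_0)$. ∎

## Appendix C. Proof of Lemma 4

In this proof, $c>0$ and the constants in $O(\cdot)$ may depend on $\epsilon$ but not on $T$. Write $H=H_{\kappa^-}(i,j)$.

**The route.** Choose a path $w_0=w_1=z_i,w_2,\dots,w_k=z_j$ with $\kappa^-$ marked steps, not including the first, whose unmarked losses sum to at most $H+\epsilon$. We may assume that all steps are strictly shorter than $r$, since a step can be split near its end at arbitrarily small extra cost.

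Choose $\zeta\in(0,\epsilon/k]$ with $\|w_l-w_{l-1}\|+2\zeta\le r$ for all $l$. Put $A_0=U_i$ and $A_l=B_\zeta(w_l)$ for $l\ge1$. The convex hull $\Theta_l$ of $A_{l-1}\cup A_l$ has diameter at most $r$.

**The timetable.** Call $n$ *good* if $v^n<1/\rho$, and *free* if $v^n<\delta:=e^{-2\beta\Omega}$. At a good index, every loss up to $h=(1-\epsilon)T\log\rho$ is accepted. At a free index, every candidate is accepted.

Let $\ell_1=\lceil\gamma/\sqrt{\log\rho}\rceil$. By Lemma 1, a window of length $\ell_1$ contains at least $c\beta/\sqrt{\log\rho}$ good indices. For small $T$ this exceeds $1+\Omega/((1-\epsilon)h)$.

We assign consecutive windows $I_1,\dots,I_k$ to the steps, giving length $\ell_1$ to each unmarked step.

- If $\kappa^-=1$, the marked window consists of one free index, provided by Lemma 1.
- If $\kappa^-=2$, Definition 1 provides free indices $n$ and $n+g$ with $g=2k\ell_1+1\le 1/\delta$. The first marked window starts at $n$, and its length is chosen so that the second one is $\{n+g\}$.

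The total length is $O(\ell_1)$. Since $\sqrt N$ eventually exceeds any fixed power of $1/\delta$, the free indices can be taken in the middle third of the given window, and the whole timetable fits inside that window. Set $n'=\min I_1-1$ and $n''=\max I_k$.

**The candidates.** At time $n\in I_l$, from a state $x\in\Theta_l$, we impose the first of the following rules that applies.

1. If step $l$ is marked, or $n$ is not good, or $x\in A_l$, require $y^n\in A_l$.
2. If $\varphi(x)\le\varphi(w_l)+(1-\epsilon/2)h$, require $y^n\in B_{\epsilon h/(2L)}(w_l)$. This ball lies in $A_l$ for small $T$.
3. Otherwise, require $y^n\in\Theta_l$ and $(1-\epsilon)h\le\varphi(x)-\varphi(y^n)\le h$.

Under these rules the chain stays in $\Theta_l$ during $I_l$, and it remains in $A_l$ once it gets there. In a marked window it gets there by the free index. In an unmarked window, candidates under rules 2 and 3 are accepted, so each good index before arrival lowers $\varphi$ by at least $(1-\epsilon)h$. There are too many good indices for this to continue to the end of the window. By induction, $x^{n''}\in A_k\subset U_j$.

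**Probability of one requirement.** Rule 1 is met with probability at least $c$, and rule 2 with probability at least $cT^d$. Under rule 3, the segment from $x$ to $w_l$ contains a point of value $\varphi(x)-(1-\epsilon/2)h$. All points of $\Theta_l$ within $\epsilon h/(2L)$ of it are admissible. As $\Theta_l$ is a convex body, rule 3 is also met with probability at least $cT^d$.

Call a use of rule 3 *central* if $\varphi(w_l)+L\zeta+h\le\varphi(x)\le\varphi(w_{l-1})-L\zeta$. In that case, let $f$ be $\varphi$ truncated to $[\varphi(x)-h,\varphi(x)-(1-\epsilon)h]$, and let $\bar f$ be its mean over $\Theta_l$. Then $f$ equals the upper endpoint on $A_{l-1}$ and the lower endpoint on $A_l$. The $L^1$ Poincaré inequality for convex bodies (Acosta and Durán, 2004) bounds $\int|f-\bar f|$ by half the Euclidean diameter times $\int|\nabla f|$. Hence
$$
\epsilon h\,\min\{\lambda_d(A_{l-1}),\lambda_d(A_l)\}\le\int_{\Theta_l}|f-\bar f|\le\sqrt d\int_{\Theta_l}|\nabla f| .
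$$
The gradient of $f$ is bounded and vanishes almost everywhere outside the admissible set. That set therefore has volume at least $ch$, so a central use has probability at least $cT$.

**Probability of all requirements.** Rule 2 is used at most $k$ times. Rule 3 is not used for $l=1$, because $\varphi\le\varphi(w_1)$ on $U_i$. For $l\ge2$ it is used at values $\varphi(x)\in(\varphi(w_l),\varphi(w_{l-1})+L\zeta]$ that are at least $(1-\epsilon)h$ apart. The total numbers of central and non-central uses are thus at most
$$
\frac{H+\epsilon}{(1-\epsilon)h}+O(1)\qquad\text{and}\qquad\frac{3L\epsilon}{(1-\epsilon)h}+O(1).
$$
The probability of meeting all the requirements is the expectation of the product of their conditional probabilities, under the law in which each candidate is conditioned to meet its requirement. The above counts hold on every trajectory of that law. Therefore
$$
-\log\mathbb P_{n',x}(x^{n''}\in U_j)\le\frac{(H+\epsilon+3dL\epsilon)\log\beta}{(1-\epsilon)h}+O(\ell_1).
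$$
Since $\ell_1=o(\gamma)$ and $(\log\beta)/h\sim\gamma/(1-\epsilon)$, the lemma follows. ∎

## Appendix D. Proof of Lemma 5

(a) The labels $Z_n$ and $Z_{n+1}$ can differ only if $x^n\in U$. Erase the loops from the sequence of labels leading from $i$ to $j$. This gives distinct indices $i=i_0,\dots,i_p=j$ and times $n_0\le t_1<\dots<t_p<n_0+N$ such that $x^{t_l}\in U_{i_{l-1}}$ and the next visit to $U$ is in $U_{i_l}$. For $l<p$, that visit occurs by time $t_{l+1}$.

By the Markov property and Lemma 3(b), each choice of indices and times has probability at most $e^{-\gamma(V_{\kappa^+}(i,j)-C\epsilon)}$. The number of choices is at most $(mN)^m\le e^{C\epsilon\gamma}$.

(b) By (a) and $(A_3)$, a chain started in $U_l$ keeps its label for $N$ iterations with probability tending to $1$. We claim that
$$
\mathbb P_{n,x}(x^{n'}\in U_l)\ge e^{-O(\beta)}\qquad\text{for }x\in U_l\text{ and }n_0\le n\le n'\le n+N,\tag{6}
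$$
with a constant that may depend on $\epsilon$. If $n'-n\le\lceil\beta\rceil$, require every candidate to fall in $U_l$. Otherwise, Lemma 3(a) and the preceding remark show that, with probability at least $1/2$, the first visit to $U$ after time $n'-\lceil\beta\rceil$ occurs by time $n'$ and is in $U_l$. From that visit on, require every candidate to fall in $U_l$. This proves (6).

Now take a chain of distinct indices attaining $V_{\kappa^-}(i,j)$. Apply Lemma 4 to its successive links, in successive disjoint windows of length $\lceil\sqrt N\rceil$ within $(n_0+1){:}n_1$. Use (6) to reach the starting time of each link. After the last link, the label stays equal to $j$ up to time $n_1$ with probability at least $1/2$. Since $\beta=o(\gamma)$, multiplying these bounds gives (b). ∎

## Appendix E. Proof of Lemma 6

**Balance across cuts.** By the Markov chain tree theorem (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.1), the stationary mass of $i$ in a finite irreducible chain is proportional to the sum, over $i$-trees, of the products of the transition probabilities. So the chain with off-diagonal entries $e^{-\gamma V(i,j)}$ has stationary masses $e^{-\gamma W(i)+O(1)}$ as $\gamma\to\infty$. Its stationary flows out of and into $S$ are equal, which gives
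$$
\Gamma(S)=\Gamma(S^c).\tag{7}
$$
Balance equations of this kind appear in Connors and Kumar (1989). Taking $S=\{j\}$ gives $W(l)+V(l,j)\ge W(j)$ for all $l$.

**A one-step inequality.** Let $\eta=C\epsilon$ be the error in Lemma 5, and put $\eta'=2^{m+2}\eta$. Call a stochastic matrix $P$ *admissible* if $|\log P(l,l')+\gamma V(l,l')|\le\eta\gamma$ for all $l\ne l'$. For small $\epsilon$ and $T$, its off-diagonal entries have total sum at most $1$.

We use a concave majorant, in the spirit of Lovász and Simonovits (1993). Let $\pi(l)=e^{-\gamma W(l)}$, let $\Lambda=e^{3\eta\gamma}$, and define
$$
F(u)=\int_0^u\Lambda^{\#\{S\subseteq1:m\ :\ \pi(S)>w\}}\,dw,\qquad\psi(S)=F(\pi(S)).
$$
The function $F$ is increasing and concave, and $\pi(S)\le\psi(S)\le\Lambda^{2^m}\pi(S)$. For non-empty $S$, the left and right derivatives of $F$ at $\pi(S)$ satisfy $s_-\ge\Lambda s_+\ge\Lambda$.

Suppose that a non-negative measure $\mu$ satisfies $\mu\le M\psi$ on all subsets. We claim that, for admissible $P$ and non-empty proper $S$,
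$$
\mu P(S)\le M\psi(S)\big(1-e^{-\gamma(D(S)+\eta')}\big).\tag{8}
$$
Let $\xi=M\psi(S)-\mu(S)\ge0$. Apply the hypothesis to $S\setminus\{l\}$ and to $S\cup\{l\}$. By concavity,
$$
\mu(l)\ge Ms_-\pi(l)-\xi\quad(l\in S),\qquad\mu(l)\le Ms_+\pi(l)+\xi\quad(l\notin S).
$$
Substitute these bounds in
$$
\mu P(S)=M\psi(S)-\xi-\sum_{l\in S}\mu(l)P(l,S^c)+\sum_{l\notin S}\mu(l)P(l,S).
$$
The total coefficient of $\xi$ is non-positive. Using (7), we obtain
$$
\mu P(S)\le M\psi(S)-Ms_-e^{-\gamma\Gamma(S)}\big(e^{-\eta\gamma}-m^2\Lambda^{-1}e^{\eta\gamma}\big)\le M\psi(S)-\tfrac12Me^{-\gamma(\Gamma(S)+\eta)} .
$$
Since $\psi(S)\le m\Lambda^{2^m}e^{-\gamma\min_SW}$, this proves (8).

**Application to the labels.** Let $t_k=n_0+kN$ and $E_k=\{\sigma(t_k)\le t_k+\ell_0\}$. By Lemma 3(a), $\mathbb P(E_k^c)\le e_T:=e^{-c\beta^2/2}$, which is eventually smaller than any fixed power of $e^{-\gamma}$.

Put $\mu_k(l)=\mathbb P(E_k,Z_{t_k}=l)$. Let $P_k(l,\cdot)$ be the conditional law of $Z_{t_{k+1}}$ given this event, or any admissible row if the event is null. If $t_{k+1}\le n_1$, the strong Markov property at $\sigma(t_k)$ and Lemma 5 show that $P_k$ is admissible. Moreover,
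$$
\mu_{k+1}(S)\le\mu_kP_k(S)+e_T.\tag{9}
$$

Take $M=1/\pi(i)\ge1$, so that $\mu_0=\delta_i\le M\psi$. The bound $\mu_k\le M\psi$ is trivial on the whole set $1{:}m$. On non-empty proper subsets it is preserved by (8) and (9), because the gain in (8) exceeds $e_T$. Thus, whenever $t_k\le n_1$,
$$
\mu_k(l)\le e^{-\gamma(W(l)-W(i)-\eta')} .
$$
By Lemma 5(a), the probability that $Z_{t_k}=l$ and that the label equals $j$ at some time in $t_k{:}t_{k+1}$ is then at most
$$
e_T+e^{-\gamma(W(l)+V(l,j)-W(i)-\eta-\eta')} .
$$
Summing over $l$ gives (a), since $W(l)+V(l,j)\ge W(j)$. Summing over $l\in S$, over $j\notin S$ and over the at most $n_1-n_0$ values of $k$ with $t_k<n_1$ gives (b).

For (c) we may assume that $j\ne i$. In the definitions of $\mu_k$ and $P_k$, add the condition that none of $Z_{t_0},\dots,Z_{t_k}$ equals $j$. Then $P_k$ is still admissible, (9) still holds, and $\mu_k(j)=0$.

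Let $M_k$ be the least number $M\ge e^{-\gamma}$ with $\mu_k\le M\psi$. As $\psi$ is increasing, only the sets not containing $j$ matter. So (8) and (9) give
$$
M_{k+1}\le\max\Big\{e^{-\gamma},\ \big(1-\tfrac12e^{-\gamma(D_j+\eta')}\big)M_k\Big\}.
$$
Since $M_0\le e^{\gamma W(i)}$, we have $M_k=e^{-\gamma}$ for $k=\lceil e^{\gamma(D_j+2\eta')}\rceil$. The hypothesis of (c), with $C$ large enough, ensures that $t_k\le n_1$. The probability of never visiting $U_j$ is then at most $me^{-\gamma(1-\eta')}+e_T\le e^{-\gamma/2}$. ∎
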